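# The Share of Wi-Fi Capacity That Survives Selfish Network Selection in Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the network selection game of Cheung, Hou, Huang, and Southwell, mobile users share cellular and Wi-Fi capacity equally and pay for every handover. We ask how much of the Wi-Fi capacity is left at equilibrium once these payments are deducted. We consider additive switching costs, a common switching time, and i.i.d. users with stationary mobility and unbounded dwell times. The horizon tends to infinity first, and then the number of users. The answer is set by the tail of the dwell time, whatever the size of the positive switching costs. For light tails, including irreducible Markov mobility, handovers consume the entire Wi-Fi capacity: every equilibrium approaches the cellular-only welfare, while the optimum approaches the total capacity. If the dwell time at an access point has tail exponent $\alpha>1$, the access point adds exactly a fraction $1/\alpha$ of its capacity to the welfare. We prove this on a logarithmic average over population sizes for arbitrary coverage, and as an ordinary limit for semi-Markov mobility with regularly varying tails and single-location access points. These results hold whatever the users learn about each other. Finally, we give a priority rule, using neither payments nor mobility statistics, whose Bayesian Nash equilibria recover any desired fraction below one of the total capacity in the limit.

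## I. Introduction

Wi-Fi offloading adds capacity to a cellular system, but a mobile user reaches that capacity only through handovers, which take time and energy. Cheung *et al.* in [1] captured this tradeoff in a *network selection game* (NSG), in which each user plans his connections so as to maximize throughput minus switching costs. They proved that the game has a potential and designed a distributed network selection (DNS) algorithm that reaches an equilibrium. In simulations with a few tens of users, DNS clearly outperformed the use of the cellular network alone.

Offloading matters most when users are many, and there the game has a weakness. A user who joins an access point (AP) that is already busy creates no new throughput. He takes a share from the others and pays for a handover to do so. We therefore ask: *what fraction of the installed Wi-Fi capacity remains as user utility at equilibrium when the population is large?*

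An informal calculation suggests the answer. If an AP offers rate $\pi$ per user and a connection costs $c$, a user connects when his dwell time $D$ exceeds $\tau=c/\pi$. The users then keep a fraction $1-\tau/\mathbb E[D\mid D>\tau]$ of their throughput. Congestion drives $\tau$ to infinity, so this fraction tends to $0$ for geometric $D$ and to $1/\alpha$ for a Pareto tail with exponent $\alpha$. The calculation ignores competition between networks and the cost of leaving the cellular network. It also ignores equilibria that vary over time or depend on other users' trajectories. Our proofs account for all of these.

Earlier studies do not settle the question. Aryafar *et al.* in [2] and Malanchini *et al.* in [3] analyzed the efficiency of static network selection, and Southwell *et al.* in [4] studied congestion games with switching penalties. Without switching costs and with known trajectories, the NSG is a valid utility game, so Vetta's theorem [5] bounds its price of anarchy by two. That theorem does not apply once costs are subtracted. Colini-Baldeschi *et al.* in [6] showed that regularly varying latencies make selfish routing efficient in heavy traffic. Here, regular variation leads instead to a persistent loss.

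The underlying economic effect is rent dissipation through entry, which goes back to Gordon [7] and Mankiw and Whinston [8]. Gradstein in [9] studied one-shot contests with many heterogeneous entrants, and Frankel and Kartik in [10] studied the fraction of surplus wasted by signaling. Closest in spirit, Gabaix *et al.* in [11] showed that a tail index governs markups in markets with many firms. These models do not involve users who choose routes through several congested networks. To our knowledge, the large-population welfare of the NSG has not been determined.

Under the assumptions of Section II, we obtain the following.

- *One welfare for all equilibria*: A single concave program gives the welfare of every equilibrium up to a vanishing error (Theorem 1).
- *A law for general stationary mobility*: The logarithmic average of the welfare is determined by one dwell-time statistic per network (Theorem 2).
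- *Exact limits*: Light-tailed APs contribute nothing (Theorem 3). Under semi-Markov mobility, a single-location AP with tail exponent $\alpha$ contributes $1/\alpha$ of its capacity (Theorem 4).
- *A remedy*: Serving fixed frames in priority order gives a welfare guarantee for any independent mobility patterns, and nearly removes the limiting loss (Theorem 5).

Section II sets up the model and Section III the centralized benchmark. Sections IV and V treat equal sharing and priority sharing. Section VI evaluates the limits, and Section VII concludes. All proofs are in the Appendix.

## II. System Model

### A. Network Setting

There are $I$ users and $T$ time slots. Network $0$ is the idle network, network $1$ is cellular, and networks $2,\dots,N$ are APs. Network $n\ge1$ has capacity $\mu_n>0$ per slot, and $M=\sum_n\mu_n$. Sums over $n$ run over $1,\dots,N$ unless stated otherwise.

Each network covers a fixed subset of a finite set of locations. Networks $0$ and $1$ cover every location, and APs may overlap.

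**Assumption 1 (Switching penalties).** A switch between distinct networks $n$ and $n'$ takes $\delta\ge0$ slots and costs $(c_n+c_{n'})/2$, where $c_0=0$ and $c_n>0$ for $n\geq1$.

The simulations in [1] use this form, with $\delta=1$ and $c_1=\dots=c_N$. We write $c_{\max}=\max_n c_n$ and $g=2\delta+2$.

### B. Routes and Utilities

The trajectory $\theta_i$ of user $i$ lists his location in each slot. As in [1], he knows it when he selects his route.

**Definition 1 (Route).** A feasible route is a sequence of points $(n^1,t^1),\dots,(n^Q,t^Q)$ with $t^1=1$ and $t^Q\le T$, such that $n^q$ covers the user in slot $t^q$. The difference $t^{q+1}-t^q$ equals $1$ if $n^{q+1}=n^q$, and $\delta+1$ otherwise.

Let $\omega_{n,t}$ be the number of routes through $(n,t)$. The utility $U_i$ is the sum of $\mu_n/\omega_{n,t}$ over the non-idle points of user $i$'s route, minus his switching costs. The *welfare* is $\sum_iU_i$.

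A *session* is a maximal run of consecutive points on one network $n\ge1$. It is charged $c_n/2$ for each end at which a switch occurs. The *nominal cost* of a route charges $c_n$ for every session. It is at least the true cost and exceeds it by at most $c_{\max}$.

### C. User Mobility

Let $\rho_n(k)$ be the probability that network $n$ covers a user throughout $k$ given consecutive slots, with $\rho_n(0)=1$.

**Assumption 2 (Mobility).** The trajectories are independent copies of one stationary process, and $\rho_n(k)>0$ for all $n$ and $k$.

Ergodicity is not required, so the process may be a mixture of user classes.

**Definition 2 (Dwell index).** For $z>0$, the dwell index of network $n$ is
$$h_n(z)=\max\{k\in\mathbb Z_{\ge0}: z\rho_n(k)\ge k\}.$$

Thus $h_n(I)$ is the largest $k$ such that, on average, at least $k$ users stay covered for the next $k$ slots. We have $h_1(I)=I$, and $h_n(I)\to\infty$ for every $n$.

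### D. Equilibrium

A *strategy* $s_i$ maps each trajectory of user $i$ to a feasible route. We use a deliberately weak equilibrium notion, so that the results apply widely.

**Definition 3 (Equilibrium).** An equilibrium is a joint distribution of trajectories $\theta$ and feasible routes $r$, with $\theta$ following the prior, such that
$$\mathbb E\,U_i(r)\ge \mathbb E\,U_i(s_i(\theta_i),r_{-i})\quad\text{for all } i \text{ and } s_i.$$

This is a coarse correlated equilibrium condition. It covers the Bayesian Nash equilibria (BNE) of [1]. It also covers Nash equilibria played after all trajectories are revealed, which is the deterministic case of [1], and equilibria played after arbitrary signals from the operator.

**Definition 4 (Long-run equilibrium).** For an equilibrium with horizon $T$, record the expected welfare per slot, the time-averaged expected load of each network, and the expected number of sessions per slot on each network. A long-run equilibrium with $I$ users is a limit point $(W_I,x,\nu)$ of such records as $T\to\infty$.

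Every statement about $W_I$ holds for an arbitrary choice of long-run equilibrium for each $I$. Constants in asymptotic notation depend only on the networks and the mobility process.

## III. Centralized Network Allocation

Let $\mathrm{OPT}_I$ be the lower limit, as $T\to\infty$, of the expected maximum welfare per slot when a planner knows all trajectories. Clearly $\mathrm{OPT}_I\le M$.

**Proposition 1.** *Under Assumptions 1 and 2, $\mathrm{OPT}_I\to M$ as $I\to\infty$.*

The proof, in Appendix B, uses routes that depend only on each user's own trajectory. The losses found below are therefore due to incentives alone.

## IV. Welfare of the Network Selection Game

Assumptions 1 and 2 hold throughout this section.

### A. A Concave Program for All Equilibria

**Definition 5 (Policy).** A policy consists of a block length $B$ and a randomized map from $B$-slot trajectories to feasible routes that are idle in slots $1$ and $B$. Its *performance* is $(u,\kappa)$, where $u_n$ is the expected fraction of slots on network $n$ and $\kappa$ is the expected cost per slot. Let $\mathcal A$ be the closed convex hull of all performances.

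The set $\mathcal A$ is compact and contains the origin. The scaled set $I\mathcal A$ describes the loads and costs that $I$ users can generate.

**Lemma 1.** *Let $(W_I,x,\nu)$ be a long-run equilibrium, and put $C=\sum_nc_n\nu_n$. Then $(x,C)\in I\mathcal A$,*
$$\mu_1\le W_I\le M-C,\tag{1}$$
*and every $(y,\kappa)\in I\mathcal A$ satisfies*
$$W_I\ge\sum_n\mu_n\frac{y_n-1}{x_n+1}-\kappa.\tag{2}$$

See Appendix C for the proof. For real $z>0$, define
$$F(z)=\max_{(y,\kappa)\in z\mathcal A}\Big\{\sum_n\mu_n\ln y_n-\kappa\Big\}.\tag{3}$$
This is the potential of [1] with harmonic sums replaced by logarithms.

**Lemma 2.** *Program (3) has a unique maximizer $(y^*(z),\kappa^*(z))$. The function $F$ is concave and differentiable, and*
$$w(z):=zF'(z)=M-\kappa^*(z)\in[0,M].$$
*As $z\to\infty$, we have $F(z)=\sum_n\mu_n\ln h_n(z)+O(1)$ and $y_n^*(z)=\Theta(h_n(z))$.*

**Theorem 1.** *Every long-run equilibrium satisfies*
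$$|W_I-w(I)|\le M\sqrt{\frac{3}{\min_n y_n^*(I)}},$$
*and the right side tends to zero as $I\to\infty$.*

Appendices D and E contain the proofs. In particular, the operator cannot change the limiting welfare by selecting an equilibrium or by giving users more information.

### B. General Stationary Mobility

Since $w$ is the derivative of $F$ with respect to $\ln z$, summing over population sizes gives a law that needs no regularity of the dwell times. It is analogous to the formula for the Hart–Mas-Colell potential of a symmetric cooperative game [12].

**Theorem 2.** *As $I\to\infty$,*
$$\sum_{j=1}^I\frac{W_j}{j}=\sum_n\mu_n\ln h_n(I)+o(\ln I).\tag{4}$$
*If $\ln\rho_n(k)/\ln k\to1-\alpha_n$ with $\alpha_n\in[1,\infty]$ for every AP, then*
$$\frac1{\ln I}\sum_{j=1}^I\frac{W_j}{j}\longrightarrow\mu_1+\sum_{n=2}^N\frac{\mu_n}{\alpha_n}.\tag{5}$$

This is also proved in Appendix E. The exponent $\alpha_n$ corresponds to a dwell-time tail $\mathbb P(D>k)\approx k^{-\alpha_n}$.

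As an example, suppose $\rho_n(k)=O(1/k)$ at every AP, as happens when dwell times have finite variance. Then $h_n(I)=O(\sqrt I)$, so at least half of the Wi-Fi capacity is lost on logarithmic average.

### C. Light-Tailed Dwell Times

**Definition 6.** AP $n$ is *light-tailed* if $\rho_n(\lceil\lambda k\rceil)/\rho_n(k)\to0$ for every $\lambda>1$. We then set $\alpha_n=\infty$.

**Theorem 3.** *If AP $n$ is light-tailed, then $\liminf_{I\to\infty}c_n\nu_n\ge\mu_n$. If all APs are light-tailed, then $W_I\to\mu_1$. If $\ln\rho_n(k)=-\beta_nk+O(\ln k)$ with $\beta_n>0$ for every AP, then*
$$0\le W_I-\mu_1=O\Big(\frac{\ln\ln I}{\ln I}\Big).\tag{6}$$

Appendix F gives the proof. The first statement says that the handover bill of a light-tailed AP reaches its whole capacity, regardless of the other networks.

Bound (6) applies to every irreducible Markov chain that satisfies Assumption 2, provided no AP covers all locations. Indeed, let $P_n$ be the transition matrix restricted to the coverage of AP $n$. Then $\rho_n(k)$ is within constant factors of $\|P_n^{k-1}\|$, and $P_n$ has spectral radius in $(0,1)$.

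### D. Heavy-Tailed Dwell Times

Mobility is *semi-Markov* if the successive locations form an irreducible Markov chain without self-transitions, and each visit to location $l$ lasts an independent time distributed as $D_l$, with $\mathbb E D_l<\infty$. We use the stationary version of this process. The time $D_l$ is *regularly varying with exponent $\alpha$* if $\mathbb P(D_l>\lambda t)/\mathbb P(D_l>t)\to\lambda^{-\alpha}$ for all $\lambda>0$.

**Theorem 4.** *Suppose mobility is semi-Markov and each AP covers one location. Suppose each AP $n$ is either light-tailed or has a regularly varying dwell time with exponent $\alpha_n\in(1,\infty)$. Then*
$$\lim_{I\to\infty}W_I=\mu_1+\sum_{n=2}^N\frac{\mu_n}{\alpha_n}.\tag{7}$$
*Hence $\mathrm{OPT}_I/W_I\to M/(\mu_1+\sum_{n\ge2}\mu_n/\alpha_n)$ for both the best and the worst equilibrium.*

The proof is in Appendix G. Neither $c_n$ nor $\delta$ appears in (7), so making handovers cheaper, while keeping their cost positive, does not improve the limit.

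## V. Frame-Priority Sharing

Equal sharing rewards a user for joining a busy network. We remove that reward with a fixed order of the users, an idea from cost-sharing design [13].

**Definition 7 (Frame-priority rule).** Fix $K\ge1$. Starting at slot $1$, divide the time of network $n$ into *frames* of $L_n=\lceil Kc_n/\mu_n\rceil$ slots. A user *holds* a frame if he is on network $n$ in all $L_n$ of its slots. The frame's throughput $v_n=\mu_nL_n$ goes to the holder with the smallest index. All other capacity is left unused.

The rule uses only network parameters and the users' committed routes. A user can compute his best response from the probabilities that earlier users hold each frame. These are similar to the statistics reported in DNS. Put
$$\varepsilon_K=\frac{1+\ln K}{K}.$$

**Theorem 5.** *Let Assumption 1 hold, and let the trajectories be independent, with arbitrary distributions and any horizon $T$. The frame-priority rule has the following properties.*

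*(a) One pass of best responses in the order $1,\dots,I$ produces a pure BNE.*

*(b) Consider any centralized allocation under equal sharing, with expected total throughput $R^*$ and expected nominal cost $C^*$. The expected total welfare $\mathbb W$ of every BNE satisfies*
$$2\,\mathbb W\ge(1-\varepsilon_K)R^*-(2K+1)C^*.\tag{8}$$

*(c) If Assumption 2 also holds, every sequence of BNE satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb W}{T}\ge(1-\varepsilon_K)M-\frac{gM}{I}\sum_n\frac1{\rho_n(L_n)}.$$

Appendix H gives the proof. A factor of the same form as $1-\varepsilon_K$ arises in approximation algorithms for revenue minus cost [14].

Equal sharing admits no bound $\mathbb W\ge aR^*-bC^*$ with universal constants $a,b>0$. This follows from Proposition 1 and Theorem 3 by taking $\mu_1/M<a$.

## VI. Performance Evaluations

We evaluate the limits for the mean capacities used in [1]: a $300$ Mbps cellular network and eight $54$ Mbps APs. The optimum tends to $732$ Mbps. The entries are computed from (7), not simulated.

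| Dwell time at the APs | Limiting welfare (Mbps) | Limiting price of anarchy |
|---|---|---|
| Geometric, as in [1] | 300 | 2.44 |
| Exponent $\alpha=3$ | 444 | 1.65 |
| Exponent $\alpha=2$ | 516 | 1.42 |
| Exponent $\alpha=1.5$ | 588 | 1.24 |

The first row does not conflict with the gains reported in [1], which concern short horizons and small populations. It shows that these gains do not persist in the limit. The table also shows that two mobility models with the same mean dwell time can predict very different values of Wi-Fi.

## VII. Conclusions and Future Work

We determined how much capacity survives selfish network selection with many i.i.d. stationary users and a long horizon. The answer is governed by the dwell-time tails and is the same for all equilibria. Frame-priority sharing makes the limiting loss arbitrarily small.

Several questions remain. We have no matching lower bound for the rate in (6). For heavy-tailed APs that cover several locations, we proved only the averaged law (5). Our limit theorems also exclude bounded dwell times, correlated users, and users who cannot foresee their own trajectories.

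## Appendix

### A. Elementary Facts

*Trimming.* Take disjoint intervals in $\{1,\dots,B\}$, each labeled with a network that covers the user throughout. Discard those of length at most $g$, and remove $\delta+1$ slots from both ends of the others. There is then enough time to switch through the idle network. So the remaining intervals are the sessions of a feasible route that is idle in slots $1$ and $B$.

*Repetition.* To run a policy over horizon $T$, choose an offset uniformly from $\{0,\dots,B-1\}$. Apply the policy in each complete block after the offset, and stay idle otherwise. By stationarity, the user is on network $n$ with probability exactly $u_n$ in every slot $t\in[B,T-B]$. His expected cost is at most $\kappa T$.

*Block policies.* For $k>g$, consider the policy with $B=k$ that uses network $n$ on the trimmed block when the whole block is covered, and otherwise idles. It has $u_n=\rho_n(k)(k-g)/k$ and $\kappa=c_n\rho_n(k)/k$. Mixing such policies with idling shows that, for $a_n\ge0$ and $k_n>g$,
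$$\sum_n\frac{a_nk_n}{z\rho_n(k_n)}\le1\ \Longrightarrow\ \Big(\big(a_n(k_n-g)\big)_n,\ \sum_na_nc_n\Big)\in z\mathcal A.\tag{9}$$

*Load bounds.* A session of length $\ell$ contains $(\ell-k+1)^+$ covered intervals of length $k$, and different sessions contain different intervals. Hence the time on network $n$ is at most $k-1$ times the number of its sessions, plus the number of covered intervals of length $k$. Taking expectations gives, for long-run equilibria and for all $(y,\kappa)\in z\mathcal A$ respectively,
$$x_n\le(k-1)\nu_n+I\rho_n(k),\qquad y_n\le\frac{(k-1)\kappa}{c_n}+z\rho_n(k).\tag{10}$$

### B. Proof of Proposition 1

Fix $A>0$ and $k>g$. For large $I$, the condition in (9) holds with $z=I$, $k_n=k$, and $a_n=A/(k-g)$. Let the users independently repeat the corresponding mixed policy.

Away from the ends of the horizon, each load is binomial with mean $A$, so it is positive with probability at least $1-e^{-A}$. Thus
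$$\mathrm{OPT}_I\ge(1-e^{-A})M-\frac{A}{k-g}\sum_nc_n.$$
Let $I$, then $k$, and then $A$ tend to infinity. ∎

### C. Proof of Lemma 1

Take an equilibrium with horizon $T$. The conditional law of a uniformly chosen user's route, given his trajectory, is a randomized map from trajectories to routes. Delete all connections in the first and last $\delta+1$ slots, and use the idle network before the first and after the last remaining session. This gives a policy with $B=T$, and it removes at most $g$ connected slots and $g$ sessions. Letting $T\to\infty$ shows $(x,C)\in I\mathcal A$.

Total throughput is at most $MT$, and the true total cost is at least the nominal cost minus $Ic_{\max}$. This gives $W_I\le M-C$. Each user can secure $\mu_1/I$ per slot by staying on the cellular network, so $W_I\ge\mu_1$.

Inequality (2) is affine in $(y,\kappa)$. It therefore suffices to prove it when $(y,\kappa)/I$ is the performance of a policy. Give each user a deviation that repeats this policy, using fresh independent randomness.

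Fix $n$ and $t\in[B,T-B]$, and let $Y$ count the users whose deviation passes through $(n,t)$. Then $Y$ is binomial with mean $y_n$. Each of these users, when deviating alone, receives at least $\mu_n/(\omega_{n,t}+1)$ there.

The variables $Y$ and $\omega_{n,t}$ may be dependent. However, for $y_n>0$, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb E\frac{Y}{\omega_{n,t}+1}\ge\frac{(\mathbb E\sqrt Y)^2}{\mathbb E\omega_{n,t}+1},\qquad(\mathbb E\sqrt Y)^2\ge\frac{(\mathbb EY)^3}{\mathbb EY^2}\ge\frac{y_n^2}{y_n+1}.$$
So in all cases $\mathbb E[Y/(\omega_{n,t}+1)]\ge(y_n-1)^+/(\mathbb E\omega_{n,t}+1)$.

Sum the equilibrium inequalities over the users. The deviations cost at most $\kappa T$ in total. Apply Jensen's inequality to the average of $1/(\mathbb E\omega_{n,t}+1)$ over $t$, and let $T\to\infty$. This yields (2). ∎

### D. Proof of Lemma 2

By (9), $z\mathcal A$ contains a point with all loads positive, so the maximum is finite and attained. Strict concavity in $y$ makes $y^*$ unique, and this determines $\kappa^*$.

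The set $\{(z,y,\kappa):z>0,\ (y,\kappa)\in z\mathcal A\}$ is convex, so $F$ is concave. Scaling the maximizer gives
$$F(\lambda z)\ge F(z)+M\ln\lambda-(\lambda-1)\kappa^*(z),$$
with equality at $\lambda=1$. A concave function touched from below by a smooth function is differentiable at the point of contact, with the same derivative. Hence $zF'(z)=M-\kappa^*(z)$. Since $0\in\mathcal A$, the function $F$ is nondecreasing, so $0\le\kappa^*\le M$.

Write $h_n=h_n(z)$. Applying (10) with $k=h_n+1$ gives
$$y_n^*\le Mh_n/c_n+h_n+1=O(h_n).$$
Applying (9) with $k_n=h_n$ and $a_n=1/N$ gives $F(z)\ge\sum_n\mu_n\ln h_n-O(1)$. Together these prove the estimate for $F$.

They also show that $\sum_n\mu_n\ln(y_n^*/h_n)$ is bounded below while each term is bounded above. Thus $y_n^*=\Theta(h_n)$. ∎

### E. Proofs of Theorems 1 and 2

*Theorem 1.* Write $(y^*,\kappa^*)$ for the maximizer at $z=I$, and put
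$$\eta=\frac1{\min_ny_n^*},\qquad d=\frac{W_I-w(I)}M,\qquad\zeta=\sum_n\frac{\mu_n}M\cdot\frac{x_n+1}{y_n^*}.$$
Since $|d|\le1$, we may assume $\eta<1/3$. First-order optimality in (3) says that
$$\sum_n\mu_n\frac{y_n}{y_n^*}-\kappa\le M-\kappa^*\quad\text{for all }(y,\kappa)\in I\mathcal A.\tag{11}$$

Apply (11) to $(x,C)$ and use (1). This gives $d\le1+\eta-\zeta$. Apply (2) to $(y^*,\kappa^*)$ and use Jensen's inequality. This gives $1+d\ge(1-\eta)/\zeta$. Therefore
$$(1+d)(1+\eta-d)\ge1-\eta,$$
which rearranges to $d^2\le\eta(2+d)\le3\eta$. Lemma 2 shows that $\eta\to0$. ∎

*Theorem 2.* Since $F'$ is nonnegative and nonincreasing,
$$\sum_{j\le I}\frac{w(j)}j=\sum_{j\le I}F'(j)=F(I)+O(1).$$
Theorem 1 gives $\sum_{j\le I}|W_j-w(j)|/j=o(\ln I)$, and (4) follows from Lemma 2.

For $h=h_n(I)$, we have $h/\rho_n(h)\le I<(h+1)/\rho_n(h+1)$. Under the stated hypothesis, taking logarithms gives $\ln h/\ln I\to1/\alpha_n$. This proves (5). ∎

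### F. Proof of Theorem 3

Suppose $a\ge1$, $k>g$, and $I\rho_n(k)\ge ak$. Use (9) for network $n$ alone and substitute in (2). The other networks contribute at least $-M$, so
$$M\ge W_I\ge\frac{\mu_na(k-g-1)}{x_n+1}-M-c_na.$$
This is a lower bound on $x_n+1$. Combining it with (10) gives, for every $k'\ge1$,
$$c_n\nu_n\ge\mu_n\cdot\frac{c_na}{c_na+2M}\cdot\frac{k-g-1}{k'}-\frac{c_n(1+I\rho_n(k'))}{k'}.\tag{12}$$

Let AP $n$ be light-tailed. Fix $\epsilon>0$ and put
$$h=h_n(I),\qquad k^-=\lfloor h/(1+\epsilon)\rfloor,\qquad k^+=\lceil(1+\epsilon)(h+1)\rceil.$$
Since $I\rho_n(h)\ge h$ and $I\rho_n(h+1)<h+1$, Definition 6 implies
$$I\rho_n(k^-)/h\to\infty,\qquad I\rho_n(k^+)/h\to0.\tag{13}$$

For any fixed $a\ge1$ and large $I$, we may therefore take $k=k^-$ and $k'=k^+$ in (12). Let $I\to\infty$, then $a\to\infty$ and $\epsilon\to0$. This gives $\liminf c_n\nu_n\ge\mu_n$. If all APs are light-tailed, (1) now gives $W_I\to\mu_1$.

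For the rate, put $a=(\ln I)/\beta_n$, $k=\lfloor a-A\ln a\rfloor$, and $k'=\lceil a+A\ln a\rceil$. For a sufficiently large constant $A$ and all large $I$, we have $I\rho_n(k)\ge a^2\ge ak$ and $I\rho_n(k')\le1$. Then (12) gives $c_n\nu_n\ge\mu_n-O((\ln a)/a)$, and (6) follows from (1). ∎

### G. Proof of Theorem 4

Call an AP *heavy* if it is not light-tailed, and set $\alpha_1=1$. We will show that
$$G(I):=F(I)-\sum_n\mu_n\ln h_n(I)$$
converges, and then use concavity to pass to $w$.

*Step 1: Scaling of the dwell indices.* We claim that
$$h_n(\lceil\lambda I\rceil)/h_n(I)\to\lambda^{1/\alpha_n}\quad\text{for all }\lambda>0.\tag{14}$$
This is clear for $n=1$. For a light-tailed AP, (13) gives $k^-\le h_n(\lceil\lambda I\rceil)<k^+$ for large $I$, and $\epsilon$ is arbitrary.

Let a heavy AP with exponent $\alpha$ cover location $l$, which is visited at rate $\sigma_l$ per slot. Karamata's theorem for tail integrals [15, Thm. 1.5.11] gives
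$$\rho_n(k)=\sigma_l\,\mathbb E(D_l-k+1)^+\sim\frac{\sigma_l\,k\,\mathbb P(D_l>k)}{\alpha-1}.$$
So $k/\rho_n(k)$ is regularly varying with index $\alpha$, and its asymptotic inverse $h_n$ is regularly varying with index $1/\alpha$ [15, Thm. 1.5.12]. This proves (14). With $h=h_n(I)$, it also follows that, for every $m>0$,
$$\frac{I\rho_n(\lceil mh\rceil)}h\to m^{1-\alpha},\qquad I\,\mathbb P(D_l>mh)\to\frac{\alpha-1}{\sigma_l}\,m^{-\alpha}.\tag{15}$$

*Step 2: Dual form.* For $q\in(0,\infty)^N$, put $\pi_n=q_n/h_n(I)$ and
$$V_I(q)=\max_{(y,\kappa)\in I\mathcal A}\Big\{\sum_n\pi_ny_n-\kappa\Big\},\qquad\psi(q)=\sum_n\mu_n\Big(\ln\frac{\mu_n}{q_n}-1\Big).$$
The inequality $\mu\ln y\le\pi y+\mu(\ln(\mu/\pi)-1)$ gives $G(I)\le V_I(q)+\psi(q)$. By (11), equality holds at $q_n^I=\mu_nh_n(I)/y_n^*(I)$. By Lemma 2, for large $I$ the values $G(I)$ are bounded and $q^I$ stays in a compact subset of $(0,\infty)^N$.

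Let $\mathcal Q$ be the set of $q$ with $q_n<c_n$ for every light-tailed AP. If instead $q_n>c_n$ for some light-tailed AP, then $V_I(q)\to\infty$. Indeed, (9) and (13) give
$$\liminf_I V_I(q)\ge a\Big(\frac{q_n}{1+\epsilon}-c_n\Big)\quad\text{for all }a,\epsilon>0.$$
The next two steps show that $V_I(q)$ has a finite limit $V(q)$ for each $q\in\mathcal Q$.

*Step 3: Reduction to a finite window.* Fix $q\in\mathcal Q$ and an integer $H\geq1$. Consider one trajectory on a window of $HI$ slots. For a cost vector $b$, let
$$Z(b)=\max\sum_{(n,J)}\big(\pi_n|J|-b_n\big).$$
The maximum is over families of disjoint intervals $J$, each labeled with a network $n$ that covers the user throughout $J$. Then
$$\frac{\mathbb EZ(c+g\pi)}H\le V_I(q)\le\frac{\mathbb EZ(c)+c_{\max}}H.\tag{16}$$
The lower bound follows by trimming an optimal family. For the upper bound, concatenate $HI$ blocks of any policy and cut the result into windows of $HI$ slots. Each cut splits at most one session.

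Since $\pi\to0$, it suffices to prove that $\mathbb EZ(b^I)$ has one and the same finite limit for all sequences $b^I\to c$ with $b^I\ge c$. Then (16) shows that $V_I(q)$ is bounded and that its upper and lower limits differ by at most $c_{\max}/H$, for every $H$.

*Step 4: Convergence in the window.* For a light-tailed AP, put $k=\lfloor c_n/\pi_n\rfloor+1$. Its intervals contribute at most $\pi_n$ times the number of covered intervals of length $k$. The expectation of this bound is at most $Hq_nI\rho_n(k)/h_n(I)$, which tends to zero by (13) because $q_n<c_n$. We may therefore delete the light-tailed APs.

All heavy APs at a location $l$ share one dwell index, which we denote by $h^{(l)}$. By Step 1, $h^{(l)}=o(I)$. Fix $m_0>0$ below every ratio $c_n/q_n$, and call a visit to such a location *long* if its length $\ell$ exceeds $m_0h^{(l)}$. An optimal family uses Wi-Fi only within long visits. The probability that the first or last slot of the window lies in a long visit tends to zero, because $\rho_n(k)\to0$ for heavy APs.

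For large $I$, every heavy AP has $\pi_n>\pi_1$. If a family uses Wi-Fi within a visit, we may assign the whole visit to the AP with the largest $\pi_n$ among those used there. This shortens or deletes cellular intervals but splits none, so the value does not decrease. Thus, with probability tending to one,
$$Z(b^I)=\max_S\Big\{\sum_{\text{visits in }S}\ \max_{n\text{ at }l}\Big(q_n\frac{\ell}{h^{(l)}}-b_n^I\Big)+\sum_{\text{gaps }J}\Big(q_1\frac{|J|}I-b_1^I\Big)^+\Big\}.\tag{17}$$
Here $S$ ranges over sets of long visits, $n$ ranges over the APs at the visited location, and the gaps are the maximal intervals of the window outside $S$.

We use the following Poisson limit theorem [16, Prop. 3.21]. Suppose $X_1,X_2,\dots$ are i.i.d. and $I\,\mathbb P(X_1>mh(I))\to b\,m^{-\alpha}$ for all $m>0$. Then the points $(j/I,X_j/h(I))$ converge in distribution to a Poisson process whose mean on $[0,t]\times(m,\infty)$ is $tb\,m^{-\alpha}$.

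By (15), this applies to the successive dwell times at each heavy location. These sequences are independent across locations. By the strong law, the $j$th visit to $l$ starts at time $(1+o(1))j/\sigma_l$ almost surely. Hence the triples
$$\big(\text{start time}/I,\ l,\ \ell/h^{(l)}\big)$$
of the long visits in the window converge in distribution to a Poisson process with finitely many points. Expression (17) is continuous in these triples, in $b^I$, and in the ratios $h^{(l)}/I$, which tend to zero. So $Z(b^I)$ converges in distribution to a limit that does not depend on the sequence $b^I$.

It remains to check uniform integrability. The cellular intervals contribute at most $q_1H$. For any integer $A\ge1$, location $l$ contributes at most $\max_nq_n$ times
$$A\cdot\#\{\text{long visits to }l\}+\frac1{h^{(l)}}\sum_{\text{visits to }l}\big(\ell'-Ah^{(l)}\big)^+,$$
where $\ell'$ is the length of the visit inside the window.

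The count is stochastically dominated by $1+\mathrm{Bin}(HI,\mathbb P(D_l>m_0h^{(l)}))$, whose second moment is bounded by (15). The last term has expectation at most $HI\rho_n(Ah^{(l)})/h^{(l)}$, which tends to $HA^{1-\alpha_n}$. This is arbitrarily small for large $A$, since $\alpha_n>1$. Thus the variables $Z(b^I)$ are uniformly integrable, and their expectations converge as required.

*Step 5: Convergence of $G$.* Let $G_*=\inf_{q\in\mathcal Q}\{V(q)+\psi(q)\}$. Step 2 gives $\limsup G(I)\le G_*$.

Take a subsequence along which $G(I)$ tends to its lower limit and $q^I\to\bar q$. For $0<s<1$, monotonicity gives $V_I(q^I)\ge V_I(s\bar q)$ eventually. The values $V_I(q^I)$ are bounded, so Step 2 forces $\bar q_n\le c_n$ for every light-tailed AP. Hence $s\bar q\in\mathcal Q$, and
$$\liminf G(I)\ge V(s\bar q)+\psi(\bar q)\ge G_*+M\ln s.$$
Letting $s\to1$ shows that $G(I)$ converges.

*Step 6: The welfare.* Put $\Gamma=\sum_n\mu_n/\alpha_n$. By (14) and Step 5,
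$$F(\lceil\lambda I\rceil)-F(I)\to\Gamma\ln\lambda.$$
Concavity gives $\liminf w(I)\ge\Gamma\ln\lambda/(\lambda-1)$ for $\lambda>1$, and $\limsup w(I)\le\Gamma\ln\lambda/(\lambda-1)$ for $\lambda<1$. Letting $\lambda\to1$ yields $w(I)\to\Gamma$. Theorem 1 and Proposition 1 complete the proof. ∎

### H. Proof of Theorem 5

The utility of user $i$ does not depend on users with larger indices. This proves (a).

Fix a pure or mixed BNE. For a frame $f$ of network $n$, write $v_f=v_n$ and $c_f=c_n$. Let $p_i(f)$ be the probability that user $i$ holds $f$, and put
$$e_i(f)=\prod_{j<i}(1-p_j(f)),\qquad e(f)=e_{I+1}(f).$$
By independence, holding $f$ earns user $i$ an expected $v_fe_i(f)\ge v_fe(f)$, whatever his trajectory.

Replacing one session by idling keeps a route feasible and leaves the charges of the other sessions unchanged. So every session played with positive probability has nonnegative expected net value. That value is also at least $\sum_fv_fe_i(f)-c_n$, where the sum is over the frames held in the session. It is therefore at least $\sum_f(v_fe_i(f)-c_f)^+$.

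Sum over sessions and users. Since $p_ie_i=e_i-e_{i+1}$ and $(v_f-c_f/s)^+$ is nondecreasing in $s$,
$$\mathbb W\ge\sum_f\sum_ip_i(f)\big(v_fe_i(f)-c_f\big)^+\ge\sum_fP_f,\qquad P_f:=\int_{e(f)}^1\Big(v_f-\frac{c_f}s\Big)^+ds.\tag{18}$$

The integral over $[0,1]$ equals $v_f-c_f-c_f\ln(v_f/c_f)$. This is at least $(1-\varepsilon_K)v_f$, because $v_f/c_f\ge K$ and $(1+\ln t)/t$ decreases for $t\ge1$. The integral over $[0,e(f)]$ is at most $(v_fe(f)-c_f)^+$. Hence $P_f\ge0$ and
$$P_f\ge(1-\varepsilon_K)v_f-\big(v_fe(f)-c_f\big)^+.\tag{19}$$

*Part (b).* We use the resampling deviation of Bayesian price-of-anarchy analysis [17]. User $i$ draws fresh trajectories for the other users and follows the route that the centralized allocation would then assign to him. Let $o_f$ be the probability that some user holds $f$ in that allocation. Summing the equilibrium inequalities gives
$$\mathbb W\ge\sum_fo_fv_fe(f)-C^*.$$
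By (18) and (19),
$$\mathbb W\ge\sum_fo_fP_f\ge\sum_fo_fv_f\big(1-\varepsilon_K-e(f)\big).$$

A session on network $n$ has at most $2(L_n-1)$ slots outside the frames that it holds, and these slots carry at most $2Kc_n$ of capacity. Thus $\sum_fo_fv_f\ge R^*-2KC^*$. Adding the two bounds on $\mathbb W$ proves (8).

*Part (c).* Fix $n$ and consider its frames inside $[\delta+2,\,T-\delta-1]$. Only a bounded number of frames are omitted. Split the rest into $g$ classes by their position modulo $g$. Two frames in a class are separated by at least $2\delta+1$ slots, so a user can hold any covered subset of a class, idling in between.

Some user has equilibrium utility at most $MT/I$. He could hold exactly the covered frames of one class for which $v_fe(f)>c_f$. Therefore
$$\rho_n(L_n)\sum_{f\text{ in the class}}\big(v_fe(f)-c_f\big)^+\le\frac{MT}I.$$
Sum over classes and networks, substitute in (18) and (19), divide by $T$, and let $T\to\infty$. ∎

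## References

[1] M. H. Cheung, F. Hou, J. Huang, and R. Southwell, "Congestion-aware distributed network selection for integrated cellular and Wi-Fi networks," arXiv:1703.00216, 2017.

[2] E. Aryafar, A. Keshavarz-Haddad, M. Wang, and M. Chiang, "RAT selection games in HetNets," in *Proc. IEEE INFOCOM*, 2013.

[3] I. Malanchini, M. Cesana, and N. Gatti, "Network selection and resource allocation games for wireless access networks," *IEEE Trans. Mobile Comput.*, 2013.

[4] R. Southwell, J. Huang, and X. Liu, "Spectrum mobility games," in *Proc. IEEE INFOCOM*, 2012.

[5] A. Vetta, "Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions," in *Proc. IEEE FOCS*, 2002.

[6] R. Colini-Baldeschi, R. Cominetti, P. Mertikopoulos, and M. Scarsini, "When is selfish routing bad? The price of anarchy in light and heavy traffic," *Oper. Res.*, 2020; arXiv:1703.00927.

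[7] H. S. Gordon, "The economic theory of a common-property resource: The fishery," *J. Polit. Econ.*, 1954.

[8] N. G. Mankiw and M. D. Whinston, "Free entry and social inefficiency," *RAND J. Econ.*, 1986.

[9] M. Gradstein, "Intensity of competition, entry and entry deterrence in rent seeking contests," *Economics and Politics*, 1995.

[10] A. Frankel and N. Kartik, "How wasteful is signaling?" arXiv:2601.14454, 2026.

[11] X. Gabaix, D. Laibson, D. Li, H. Li, S. Resnick, and C. G. de Vries, "The impact of competition on prices with numerous firms," *J. Econ. Theory*, 2016.

[12] S. Hart and A. Mas-Colell, "Potential, value, and consistency," *Econometrica*, 1989.

[13] H.-L. Chen, T. Roughgarden, and G. Valiant, "Designing network protocols for good equilibria," *SIAM J. Comput.*, 2010.

[14] U. Feige, N. Immorlica, V. S. Mirrokni, and H. Nazerzadeh, "PASS approximation: A framework for analyzing and designing heuristics," *Algorithmica*, 2013.

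[15] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.

[16] S. I. Resnick, *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

[17] T. Roughgarden, "The price of anarchy in games of incomplete information," *ACM Trans. Econ. Comput.*, 2015.
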